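\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\amb}{\operatorname{amb}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bulk}{\operatorname{bulk}}

\title{How Much of a Graph Do GNN Extensions Miss?\\ A Near-Linear Bound for the Weisfeiler-Leman Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare extensions of Graph Neural Networks by their \emph{ambiguity}: the number of bits of an $n$-node graph that remain unknown, in the worst case, once its embedding is given. As our main result, we prove that the $k$-dimensional Weisfeiler-Leman algorithm has ambiguity $O(n^{1+20/\log k}\log n)$ as soon as $k$ exceeds a fixed power of $\log n$. Hence a polylogarithmic dimension determines every graph up to $n^{1+o(1)}$ of its roughly $n^2/2$ bits, and the exponent $1$ is optimal. The proof combines a structure theorem for color classes that cannot be split by fixing a few nodes with a recursion on matrix algebras. In contrast, counting subgraphs of fixed size leaves $\Theta(n^2)$ bits, preprocessing neighborhoods of a fixed radius $k$ leaves $n^{1+\Theta(1/k)}$ bits, and marking any number of nodes in a GNN of constant depth leaves $n^{1+\Omega(1)}$ bits.
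\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) are a standard tool for learning on graphs, and much of their theory concerns the information that they discard. A message passing GNN sees no more of a graph than the Weisfeiler-Leman test ($1$-WL) does \cite{gin,morris}. Numerous extensions overcome this barrier: they count substructures, preprocess neighborhoods, mark nodes, or imitate the $k$-dimensional version of the test ($k$-WL).

Papp and Wattenhofer \cite{PW} arranged these ideas into four hierarchies, and asked how their expressiveness should be measured. Their comparison rests on pairs of graphs that one extension separates and another does not. It shows that the hierarchies are largely incomparable, and that each of them fails on some pair until its parameter is linear in the size of the graph. However, a pair of graphs only witnesses a single bit of lost information. It does not tell us whether an extension overlooks a small detail or almost the whole graph.

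This leads to a quantitative question: how much of a graph can an extension miss? We define the \emph{ambiguity} of an extension as the logarithm of the largest number of non-isomorphic $n$-node graphs that it cannot tell apart. For $1$-WL this is $\Theta(n^2)$. For $k$-WL, the construction of Cai, F\"urer and Immerman \cite{CFI} hides one bit in $O(k)$ nodes, and hence $\Omega(n/k)$ bits in a graph. Since a graph has a quadratic number of node pairs, one might expect that denser constructions can hide far more. We show that this is impossible once $k$ is polylogarithmic.

Our contributions, summarized in Table \ref{tab:sum}, are the following:
\begin{itemize}
\item As our main result, we prove that $k$-WL of polylogarithmic dimension has ambiguity $n^{1+o(1)}$. There is no assumption on the graphs. For $k=n^{\varepsilon}$, the bound improves to $O(n\log n)$, which is the cost of writing down a numbering of the nodes.
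\item We prove a structure theorem for $k$-WL. Every color class can either be split by fixing a few nodes, or a short tuple of nodes singles out nothing in it beyond what the entries of the tuple single out individually.
\item We bound the ambiguity of the local extensions. Although preprocessing $1$-hop neighborhoods already beats $k$-WL on some pairs of graphs for every $k$ \cite{PW}, preprocessing any fixed radius misses polynomially more information than WL of polylogarithmic dimension.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Extension & Lower bound & Upper bound\\
\midrule
$1$-WL, and $S_k$ for $k\le\sqrt{\log n}$ & $(1/8-o(1))\,n^2$ & $n^2/2$ (trivial)\\
$M_k$ with a fixed depth $d$, any $k$ & $\Omega(n^{1+2/(3d)})$ & $n^2/2$ (trivial)\\
$N_k$ for fixed $k$ & $\Omega(n^{1+2/(3k)})$ & $O(n^{1+1/k}\log n)$\\
$k$-WL for $(\log n)^{85}\le k\le n^{o(1)}$ & $n^{1-o(1)}$ & $n^{1+o(1)}$\\
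\bottomrule
\end{tabular}
\caption{The ambiguity of the extensions on $n$-node graphs, in bits.}
\label{tab:sum}
\end{table}

\section{Related Work}

The comparison of GNN extensions in \cite{PW} has since been refined considerably, in particular for GNNs that mark nodes \cite{osan,swl}. Higher-order GNNs attain the distinguishing power of $k$-WL \cite{maron}, so our main result also applies to them. Other quantitative measures of expressiveness describe a model by the homomorphisms it can count \cite{hom}, or by the number of graphs it can distinguish, which governs its VC dimension \cite{vc}. The latter concerns the number of equivalence classes, whereas we study the size of the largest one.

On the side of isomorphism testing, $1$-WL identifies almost all graphs \cite{BES}, and dimension $\Theta(\log n)$ was recently shown to be necessary and sufficient for strongly regular graphs \cite{srg}. Identifying all graphs requires a linear dimension \cite{CFI}; see \cite{SS} for an upper bound on the constant. Pikhurko and Verbitsky \cite{PV} study how far apart two $k$-WL-equivalent graphs can be in edit distance. We are not aware of an earlier bound of the form $n^{2-\varepsilon}$ on the ambiguity for any dimension $k=n^{o(1)}$.

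Our proof draws on several known ideas. The closest relative of our structure theorem is Babai's Split-or-Johnson routine \cite{babai}, which fixes polylogarithmically many points to obtain a partition or an embedded Johnson scheme. We need exact control over how the unsplittable parts interact with the rest of the graph, and we give an independent proof. Its vocabulary of generic tuples, minimal cells and triviality is modeled on geometric stability theory \cite{pillay}; the step from Lemma \ref{lem:pairwise} to Theorem \ref{th:trivial} is a finite analogue of the step from trivial to totally trivial forking \cite{goode}. Combining pairwise independent constraints along a sparse hypergraph is a technique from constraint satisfaction \cite{BGMT}. Finally, the matrix algebras that we use are Higman's coherent algebras \cite{higman}.

\section{GNN Extensions and Their Ambiguity}

\subsection{The four hierarchies}

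Our graphs are simple and undirected, have no input features, and have node set $V=\{1,\dots,n\}$. Logarithms are in base $2$, and we write $\lambda=\lceil\log n\rceil$. We always assume that $n$ is sufficiently large.

We follow the notation of \cite{PW}. In $S_k$, each node receives as features the counts of the connected induced subgraphs on at most $k$ nodes that contain it. In $N_k$, it receives the isomorphism class of its induced $k$-hop neighborhood. In both cases, any number of message passing layers may follow. In $M_k$ with depth $d$, a node aggregates its embeddings over all runs of a $d$-layer GNN in which at most $k$ nodes of its $d$-hop neighborhood are marked. For $k$-WL, we use the folklore indexing.

Two graphs are \emph{equivalent} for an extension $A$ if no realization of $A$ gives them different multisets of embeddings. We let $\amb_A(n)$ be the logarithm of the largest number of pairwise non-isomorphic, equivalent $n$-node graphs. Thus under every distribution of inputs, the isomorphism class of a graph has entropy at most $\amb_A(n)$ given its equivalence class.

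\subsection{What $k$-WL knows}\label{sec:types}

Two graphs are $k$-WL-equivalent exactly if they satisfy the same sentences of first-order logic with counting quantifiers and $k+1$ variables \cite{CFI}. The \emph{type} $\tp(p)$ of a tuple $p$ of at most $k$ nodes is the set of formulas of this logic that $p$ satisfies. We write $|p|$ for the length of $p$, and $pc$ for concatenation. Within an equivalence class of graphs, types have three standard properties:
\begin{itemize}
\item[(T1)] $\tp(p)$ determines the equalities and the edges between the entries of $p$.
\item[(T2)] $\tp(p)$ determines the type of every tuple obtained by reordering, deleting or repeating entries of $p$.
\item[(T3)] If $|p|<k$, then $\tp(p)$ determines, for each $\tau$, the number of nodes $z$ with $\tp(pz)=\tau$.
\end{itemize}
We call the list of occurring types, together with the data in (T1)--(T3), the \emph{type system}. It is common to all graphs in the class.

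A \emph{cell over $p$} is a class of nodes $x$ with the same $\tp(px)$. Intuitively, these are the color classes that arise when the entries of $p$ get individual marks.

A \emph{coherent configuration} on a set $X$ is a coloring of $X\times X$ in which the color of $(x,y)$ determines (i) whether $x=y$, (ii) the color of $(y,x)$, and (iii) the number of $z\in X$ with any prescribed colors on $(x,z)$ and $(z,y)$. The data in (i)--(iii) are its \emph{parameters}. Its \emph{fibers} are the classes of nodes $x$ with the same color on $(x,x)$. The complex $X\times X$ matrices that are constant on each color form a $*$-algebra, that is, they are closed under products and adjoints. The parameters determine the multiplication table of this algebra.

\section{The Ambiguity of $k$-WL}

We now state our main result and outline the three steps of its proof. Complete proofs are in Appendices \ref{app:trivial}--\ref{app:main}.

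\begin{theorem}\label{th:main}
For $k\ge(\log n)^{85}$, a class of $k$-WL-equivalent graphs on $V$ has at most $2^{3\lambda n^{1+20/\log k}}$ members. In particular,
\[ \amb_{k\text{-WL}}(n)=O\big(n^{1+20/\log k}\log n\big). \]
\end{theorem}

This is $n^{1+O(1/\log\log n)}$ already for the smallest admissible $k$. For $k=n^\varepsilon$ with a fixed $\varepsilon>0$, a class has $2^{O(n\log n)}$ members. As a bound on labeled graphs, this is optimal, since an asymmetric graph has $n!$ relabelings. We have not tried to optimize the constants $85$ and $20$.

\subsection{Cells that cannot be split}

A cell $C$ over $p$ is \emph{$K$-solid} if for every tuple $c$ of at most $K$ nodes of the graph, some cell over $pc$ contains at least $(1-\frac1{4K})|C|$ nodes of $C$. A node $z\in C$ is \emph{generic over $c$} if its cell over $pc$ contains more than half of $C$.

For example, the nodes of the line graph of a large clique form a solid cell. Here an edge of the clique is generic over a few other edges exactly if it is disjoint from each of them. In a projective plane, the situation is different: two points single out the other points of their line, although neither does so alone. We show that this second behavior never occurs in a sufficiently solid cell.

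\begin{theorem}\label{th:trivial}
Let $K\ge32\lambda^7$ and $|p|+K^3<k$, and let $C$ be a $K^3$-solid cell over $p$. If $z\in C$ is generic over each entry of a tuple $c$ with $|c|\le K$, then $z$ is generic over $c$.
\end{theorem}

\begin{proof}[Proof sketch]
A minimal dependency among $r$ nodes of solid cells has $2^r$ opportunities to appear among $2r$ random nodes, so solidity forces $r<\log n$. On the other hand, many copies of a minimal dependency with $r\ge3$ can be glued together to produce a longer one. Hence all minimal dependencies are pairs. To handle tuples $c$ outside of solid cells, we pass to a counterexample whose cells are as small as possible.
\end{proof}

\subsection{Cutting a set into small pieces}

The next theorem cuts any union of cells into small pieces, in such a way that the resulting structure can be predicted from the type system.

\begin{theorem}\label{th:cut}
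Let $K\ge32\lambda^7$ and $|p|+3K^{11}\le k$, and let $X$ be a union of cells over $p$ with $|X|>K$. Then there is a coherent configuration on $X$, with fibers $X_1,\dots,X_t$, such that:
\begin{itemize}
\item[(a)] The color of $(x,y)$ determines $\tp(pxy)$.
\item[(b)] Every fiber has at most $|X|/K$ nodes.
\item[(c)] For all $i\le j$, there is a tuple $p_{ij}$ of length at most $|p|+2K^{11}$ such that $X_i\cup X_j$ is a union of cells over $p_{ij}$, and $\tp(p_{ij}xy)$ determines the color of $(x,y)$ for $x,y\in X_i\cup X_j$.
\item[(d)] The names of the colors and fibers, the parameters, the types of the $p_{ij}$ and of the cells in (c), and the maps in (a) and (c) depend only on the type system, on $\tp(p)$, and on the types that make up $X$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
We first fix nodes until no large cell can be split any further. In the remaining large cells, we find a set of nodes that act as coordinates, like the nodes of the underlying clique in the example above. There may be far more than $k$ coordinates. However, Theorem \ref{th:trivial} shows that they are interchangeable, so we can give a name to each of them and still predict the outcome. Every fiber depends on fewer than $\lambda$ of the names.
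\end{proof}

\subsection{From small pieces to a short description}

\begin{proof}[Proof sketch of Theorem \ref{th:main}]
We describe the adjacency matrix to a decoder who knows the type system. Cutting a matrix into $t\times t$ blocks normally leaves $t^2$ subproblems, and saves nothing. By Theorem \ref{th:cut}, however, the decoder knows all algebraic relations among the blocks, so it only needs a set of generators of their algebra. We use one generator for each diagonal block, and a path of off-diagonal generators for each simple summand of the algebra.

The off-diagonal generators can be numerous, but then they have low rank. We therefore measure a subproblem by the dimension of the space it acts on. In one level of the recursion, the total dimension grows by a factor of at most $3$, while the number of nodes in each subproblem drops by a factor of $K/2$. Each unit of dimension costs $2\lambda$ bits.
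\end{proof}

\section{Comparison of Ambiguity}\label{sec:compare}

We now contrast Theorem \ref{th:main} with the local extensions. The proofs are short, and are given in Appendix \ref{app:compare}.

\subsection{When the ambiguity stays quadratic}

Counting small substructures improves on $1$-WL by at most a constant factor.

\begin{theorem}\label{th:S}
For $k\le\sqrt{\log n}$, we have $\amb_{S_k}(n)\ge(1/8-o(1))\,n^2$.
\end{theorem}

\subsection{When the radius determines the exponent}

For $N_k$, the exponent decreases with the radius, but stays above $1$ for every fixed radius. The same lower bound applies to markings, with the depth in place of the radius.

\begin{theorem}\label{th:N}
For any fixed $r\ge1$, we have
\begin{itemize}
\item $\amb_{N_r}(n)=O(n^{1+1/r}\log n)$,
\item $\amb_A(n)=\Omega(n^{1+2/(3r)})$ if $A$ is $N_r$, or $M_k$ with depth $r$ and arbitrary $k$.
\end{itemize}
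For $r\in\{1,2,3,5\}$, the lower bound improves to $\Omega(n^{1+1/r})$.
\end{theorem}

\subsection{The limits of $k$-WL}

Finally, the exponent in our main result cannot be improved.

\begin{theorem}\label{th:lower}
For $k=o(n)$, we have $\amb_{k\text{-WL}}(n)=\Omega(n/k)$. Consequently, for $(\log n)^{85}\le k\le n^{o(1)}$, the ambiguity of $k$-WL lies between $n^{1-o(1)}$ and $n^{1+o(1)}$.
\end{theorem}

Our method does not reach constant dimensions, and we leave open whether these already give near-linear ambiguity. For $k=2$, this question includes counting the strongly regular graphs with given parameters, and is closely related to the conjecture that there are only $2^{O(n\log n)}$ Hadamard matrices \cite{FJZ}. We also leave open whether $M_k$ with unbounded depth and polylogarithmic $k$ matches the bound of Theorem \ref{th:main}.

\appendix

\section{Proof of Theorem \ref{th:trivial}}\label{app:trivial}

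\subsection{Generic tuples}

Fix a tuple $p$, called the \emph{base}. Let $z=(z_1,\dots,z_r)$, let $C_i$ be the cell of $z_i$ over $p$, and let $c$ be another tuple. The \emph{density} $\mu(z\mid c)$ is the fraction of tuples $z'\in C_1\times\dots\times C_r$ with $\tp(pcz')=\tp(pcz)$. We say that $z$ is \emph{generic over $c$} if $\mu(z\mid c)>1/2$. If $c$ is empty, we write $\mu(z)$ and simply call $z$ \emph{generic}.

All tuples in $C_1\times\dots\times C_r$ that are generic over $c$ have the same type over $pc$. By (T2) and (T3), the density depends only on $\tp(pcz)$, is unaffected by reordering $z$ or $c$, and does not decrease when entries are deleted from $z$ or $c$. Moreover:
\begin{itemize}
\item[(G1)] We have $\mu(zz'\mid c)=\mu(z\mid c)\,\mu(z'\mid cz)$. In particular, $\mu(xy)=\mu(x\mid y)=\mu(y\mid x)$ for single nodes $x,y$.
\item[(G2)] If $C_1,\dots,C_r$ are $K$-solid and $|c|+r\le K$, then at least a fraction $1-\frac r{4K}\ge\frac34$ of $C_1\times\dots\times C_r$ is generic over $c$.
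\end{itemize}
Here (G1) follows from (T3). For (G2), choose the entries one after the other, each from the largest available cell, and apply (G1).

\subsection{Dependencies within solid cells}

In this subsection, let $K\ge32\lambda^7$ and $|p|+K<k$. A \emph{circuit} is a tuple with entries in $K$-solid cells over $p$ that is not generic, while all its proper subtuples are generic. A circuit has length at least $2$.

\begin{lemma}\label{lem:rare}
Let $C_1,\dots,C_r$ be $K$-solid, and let $m$ be a positive integer with $mr\le K$. Then the fraction $\beta$ of circuits in $C_1\times\dots\times C_r$ is at most $\frac38m^{-r}$. In particular, a circuit of length at most $K/2$ has length less than $\lambda$.
\end{lemma}

\begin{proof}
Draw $m$ nodes from each $C_i$, uniformly and independently. There are $m^r$ ways to select one draw for each $i$. Let $Z$ be the number of selections that are circuits, and let $\nu=\mathbb EZ=\beta m^r$. By (G2), the tuple of all $mr$ draws is generic with probability at least $3/4$, so $\Pr[Z>0]\le1/4$.

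Consider two different selections, and condition on the draws that they share. These are generic with some probability $\gamma\ge3/4$. If they are not generic, then neither selection is a circuit. If they are, then by (T3) each selection is a circuit with probability $\beta/\gamma$, independently of the other. Hence both are circuits with probability $\beta^2/\gamma$, and $\mathbb EZ^2\le\nu+\frac43\nu^2$. The second moment inequality gives $\frac14\ge\nu/(1+\frac43\nu)$, that is, $\nu\le\frac38$.

By (G1) and (G2), any single circuit has density at least $\frac3{4n}$. With $m=2$, this gives $2^r\le n/2$.
\end{proof}

We glue circuits along the following standard set system, which is in the style of \cite{RS}.

\begin{lemma}\label{lem:lines}
Let $h$ be a prime and $2\le s<h$. There is a system of $h^3$ lines on $s$ disjoint parts of $h^2$ points each, where every line has one point in each part, with the following property. Every nonempty set of at most $s+1$ lines contains a line with a \emph{private} point, that is, a point on no other line of the set.
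\end{lemma}

\begin{proof}
The points are the pairs $(i,v)$ with $1\le i\le s$ and $v\in\mathbb F_h^2$. For $v\in\mathbb F_h^2$ and $t\in\mathbb F_h$, take the line $\{(i,\,v+i\cdot(t,t^2)):1\le i\le s\}$. Two different lines share at most one point, and share none if they have the same $t$.

No three lines meet pairwise in three different points. Indeed, such points would lie in three different parts $i,j,l$, and the lines would have three different values $t,t',t''$. Going around the triangle, we would get
\[ (j-i)(1,t,t^2)+(l-j)(1,t',t'^2)+(i-l)(1,t'',t''^2)=0, \]
which is impossible for the rows of a Vandermonde matrix.

Now suppose that a nonempty set of at most $s+1$ lines has no private point, and let $\ell$ be one of its lines. The $s$ points of $\ell$ lie on $s$ different further lines $\ell_1,\dots,\ell_s$, and these exhaust the set. A point of $\ell_1$ outside $\ell$ then lies on some other $\ell_j$, so $\ell,\ell_1,\ell_j$ form a triangle.
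\end{proof}

\begin{lemma}\label{lem:pairwise}
Consider a tuple of at most $K/2$ nodes from $K$-solid cells. If all its pairs are generic, then the tuple is generic.
\end{lemma}

\begin{proof}
Otherwise, a minimal non-generic subtuple is a circuit of length at least $3$. Let $r$ be the largest length of a circuit, among lengths up to $K/2$. Then $3\le r<\lambda$ by Lemma \ref{lem:rare}. Put $s=r-1$, and fix a circuit in $C_1\times\dots\times C_s\times C$, with type $\tau$ over $p$. Apply Lemma \ref{lem:lines} with a prime $\lambda^2<h\le2\lambda^2$. Note that $4h^3\lambda\le K$.

We run the following experiment. Every point in part $i$ receives an independent uniform node of $C_i$. Let $w$ be the tuple of all these nodes, and let $w_\ell$ be the $s$-tuple on line $\ell$. If $w_\ell$ is generic, we choose $z_\ell\in C$ uniformly among the nodes that complete $w_\ell$ to type $\tau$, independently for each line. Otherwise, $z_\ell$ is undefined. With probability at least $3/4$, the tuple $w$ is generic, and then all $z_\ell$ are defined.

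We claim that for any set $I$ of at most $r$ lines and any nodes $y_\ell\in C$,
\begin{equation}\label{eq:flat}
\Pr[\,z_\ell=y_\ell\text{ for all }\ell\in I\,]\le\Big(\frac4{3|C|}\Big)^{|I|}.
\end{equation}
To see this, take a line $\ell\in I$ with a private point. Condition on the nodes at all other points, and on the outcomes of the other lines of $I$. Let $w'$ be $w_\ell$ without its private entry. By (T3), the conditional probability of $z_\ell=y$ depends only on $\tp(pw'y)$. It is zero unless $y$ is generic over $w'$, because proper subtuples of a circuit are generic. At least $\frac34|C|$ nodes $y$ are generic over $w'$, and they all have the same probability, which is therefore at most $\frac4{3|C|}$. Induction on $|I|$ gives \eqref{eq:flat}.

Combine \eqref{eq:flat} with Lemma \ref{lem:rare} for $m=4h^3$. The probability that some set of at most $r$ of the $z_\ell$ forms a circuit is at most
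\[ \sum_{j=2}^r h^{3j}\,(4/3)^j\,(4h^3)^{-j}\le\frac16. \]
Hence there is an outcome in which $z=(z_\ell)_\ell$ is fully defined and contains no circuit of length at most $r$. As $h^3\le K/2$, the choice of $r$ implies that $z$ contains no circuit at all. So $\mu(z)>1/2$.

On the other hand, by (T3), every tuple $z'$ of the same type as $z$ over $p$ has a tuple $w$ such that all $w_\ell z'_\ell$ have type $\tau$. There are at most $n^{sh^2}\le2^{h^3}$ choices of $w$. By (G2), the type $\tau$ has density at most $1/4$, so by (G1) at most a third of $C$ completes any given $w_\ell$ to type $\tau$. Thus $\mu(z)\le(2/3)^{h^3}<1/2$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:star}
Let $z_1,\dots,z_\lambda$ be pairwise generic nodes from $K$-solid cells, and let $b$ be any node. Then some $z_i$ is generic over $b$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:pairwise}, the tuple $z=(z_1,\dots,z_\lambda)$ is generic. Suppose that no $z_i$ is generic over $b$. Then every tuple of the same type has such a node $b$. By (G2), each $b$ accounts for a fraction of at most $4^{-\lambda}$ of all tuples. Hence $\mu(z)\le n4^{-\lambda}<1/2$, a contradiction.
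\end{proof}

\subsection{Dependencies on arbitrary nodes}

\begin{proof}[Proof of Theorem \ref{th:trivial}]
A \emph{witness} $(u,a,b,z)$ consists of a tuple $u$ with $|u|\le10\lambda K^2$, two nodes $a,b$, and a tuple $z\in C^w$ with $1\le w\le2\lambda$, such that
\begin{itemize}
\item $z$ is generic over $ua$, and also over $ub$;
\item no entry of $z$ is generic over $uab$.
\end{itemize}
Its \emph{weight} is $w$. Its \emph{size} is $|A|\,|B|$, where $A$ and $B$ are the cells of $a$ and $b$ over $pu$. All tuples below extend $p$ by at most $K^3$ entries, so (G2) applies to $C$ with $K^3$ in place of $K$.

The weight of a witness is in fact at most $\lambda$. Indeed, every tuple of the same type as $z$ over $pua$ has a node $b$ as in the second condition, so $\frac12<\mu(z\mid ua)\le n4^{-w}$.

Suppose that the theorem fails for a node $z$ and a tuple $c$. A minimal subtuple of $c$ over which $z$ is not generic has length at least $2$. Writing it as $uab$, we obtain a witness with $|u|\le K$.

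Let $\delta=\frac1{4K}$. As long as possible, move to a witness whose tuple $u$ is longer by at most $K$, and whose size is less than $1-\delta$ times the current size. Sizes lie between $1$ and $n^2$, so this stops within $8\lambda K$ steps. We end with a tuple $u$ of length at most $9\lambda K^2$ and a size $\sigma$ such that
\begin{equation}\label{eq:min}
\text{no witness }(u',a',b',z')\text{ with }|u'|\le|u|+K\text{ has size less than }(1-\delta)\sigma.
\end{equation}
Among the witnesses with this $u$ and with size at most $\sigma$, choose $(u,a,b,z)$ of maximum weight $w$. By symmetry, assume $|A|\le|B|$. Below, \emph{$u$-generic} refers to the base $pu$, while \emph{generic} still refers to the base $p$.

\emph{Step 1: $A$ and $B$ are $K$-solid over $pu$.} Suppose that a tuple $v$ with $|v|\le K$ splits $A$ into cells of size less than $(1-\delta)|A|$; the case of $B$ is the same. Choose $(a',b',y)$ uniformly among the triples with the type of $(a,b,z_1)$ over $pu$. Given $a'$, the node $y$ is uniform among the nodes of $C$ that are generic over $ua'$. By (G2), it fails to be generic over $uva'$ with probability at most $1/3$. The same holds for $uvb'$. Hence $(uv,a',b',y)$ is a witness for some outcome, which contradicts \eqref{eq:min}.

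\emph{Step 2: the pair $(a,b)$ is not $u$-generic.} The cell of $z_1$ over $pu$ consists of the nodes of $C$ that are generic over $u$. It is $K$-solid over $pu$, because $C$ is $K^3$-solid over $p$. The pairs $(a,z_1)$ and $(b,z_1)$ are $u$-generic. The triple $(a,b,z_1)$ is not, since the cell of $z_1$ shrinks from at least $\frac34|C|$ nodes over $pu$ to at most $\frac14|C|$ nodes over $puab$. The claim follows from Lemma \ref{lem:pairwise} with base $pu$.

\emph{Step 3: resampling over $b$.} Choose $(a^1,z^1),\dots,(a^\lambda,z^\lambda)$ independently and uniformly among the tuples with the type of $(a,z)$ over $pub$. Each $z^j$ is uniform among the tuples of $C^w$ that are generic over $ub$. So for $i\ne j$, (G2) shows that $z^j$ fails to be generic over $uba^iz^i$ with probability at most $\frac43\cdot\frac{\lambda}{4K^3}<\lambda^{-2}$. We can therefore fix an outcome such that
\begin{equation}\label{eq:cross}
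z^j\text{ is generic over }uba^iz^i\text{ for all }i\ne j.
\end{equation}
By Step 2, no $a^i$ is $u$-generic over $b$. By Corollary \ref{cor:star} with base $pu$, some pair $(a^i,a^j)$ with $i\ne j$ is not $u$-generic. Thus the cell of $a^i$ over $pua^j$ has at most $|A|/2$ nodes, and the same holds with $i$ and $j$ exchanged.

Suppose that an entry $y$ of $z^i$ is generic over $ua^ja^i$. By \eqref{eq:cross}, it is also generic over $ua^jb$. It is not generic over $ua^ib$, and hence not over $ua^ja^ib$. So $(ua^j,a^i,b,y)$ is a witness of size at most $\sigma/2$, which contradicts \eqref{eq:min}. The same argument applies to the entries of $z^j$.

Hence no entry of $z^iz^j$ is generic over $ua^ia^j$. By (G1), (G2) and \eqref{eq:cross},
\[ \mu(z^iz^j\mid ua^i)=\mu(z^i\mid ua^i)\,\mu(z^j\mid ua^iz^i)\ge\tfrac9{16}, \]
and likewise $\mu(z^iz^j\mid ua^j)\ge\frac9{16}$. So $(u,a^i,a^j,z^iz^j)$ is a witness of size $|A|^2\le\sigma$ and weight $2w$. This contradicts the choice of $w$.
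\end{proof}

\section{Proof of Theorem \ref{th:cut}}\label{app:cut}

\subsection{Splitting the large cells}

Call a cell in $X$ \emph{large} if it has more than $|X|/K$ nodes. Starting from $p$, we repeat the following step. If some tuple of length at most $K^8$ splits a large cell $C$ into cells of size less than $(1-\frac1K)|C|$, then we append this tuple to the base. Each step decreases the sum of the squared cell sizes in $X$ by more than $|C|^2/K>|X|^2/K^3$. So we end with a base $p_1$ of length at most $|p|+K^{11}$.

Let $C_1,\dots,C_m$ be the large cells over $p_1$. We have $m<K$, and each $C_j$ has at least two nodes. For $|c|\le K^8$, there is a unique cell over $p_1c$ that contains at least $(1-\frac1K)|C_j|$ nodes of $C_j$. We denote it by $\bulk_j(c)$. Every other cell over $p_1c$ inside $C_j$ has at most $|X|/K$ nodes. Adding entries to $c$ can only shrink $\bulk_j(c)$.

\subsection{Finding the coordinates}

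We say that a cell $Y$ over $p_1u$ \emph{covers} $C_j$ if $\bulk_j(uy)\ne\bulk_j(u)$ for $y\in Y$. By (T3), this does not depend on the choice of $y$, and it implies that
\begin{equation}\label{eq:cover}
\text{every }z\in\bulk_j(u)\text{ has some }y\in Y\text{ with }z\notin\bulk_j(uy).
\end{equation}
A covering cell has at least two nodes, since appending the node of a singleton cell to the base splits no cell. If $Y$ covers $C_j$ and we extend $u$ to $uc$, then some cell over $p_1uc$ inside $Y$ still covers $C_j$: apply \eqref{eq:cover} to a node of $\bulk_j(uc)$, and take the cell of the resulting $y$.

Start with an empty $u$ and with $Y_j=C_j$. This cell covers $C_j$, because $y\notin\bulk_j(y)$. We repeat the following step. Suppose that for some $j$ and some $c$ with $|c|\le K^3$, a cell over $p_1uc$ inside $Y_j$ covers $C_j$ and has fewer than $(1-\frac1{4K^3})|Y_j|$ nodes. Then we append $c$ to $u$, replace $Y_j$ by this cell, and replace every other $Y_i$ by a subcell that covers $C_i$.

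Since $\prod_j|Y_j|\le n^K$, there are at most $4\lambda K^4$ steps. Thus $|u|\le4\lambda K^7$ throughout, and all the bulks that we use are defined. Let $p_2=p_1u$ be the final base. From now on, genericity refers to $p_2$.

For $|c|\le K^3$, some cell over $p_2c$ inside $Y_j$ covers $C_j$, and any such cell has at least $(1-\frac1{4K^3})|Y_j|$ nodes. Hence $Y_j$ is $K^3$-solid over $p_2$, and for $y\in Y_j$,
\begin{equation}\label{eq:closure}
y\text{ is not generic over }c\iff\bulk_j(ucy)=\bulk_j(uc).
\end{equation}

Write $x\sim y$ if the pair $(x,y)$ is not generic. By (G1), this means that either node is not generic over the other. For every node $x$ and all $y,y'\in Y_j$, we have
\begin{equation}\label{eq:trans}
x\sim y\ \text{ and }\ y\sim y'\ \Longrightarrow\ x\sim y'.
\end{equation}
Indeed, \eqref{eq:closure} gives $\bulk_j(ux)=\bulk_j(uxy)=\bulk_j(uxyy')\subseteq\bulk_j(uxy')\subseteq\bulk_j(ux)$, and we apply \eqref{eq:closure} once more.

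In particular, $\sim$ is an equivalence relation on $Y_j$. We call its classes \emph{blocks}; by (T3), they have equal size. For every node $x$, the set $\{y\in Y_j:x\sim y\}$ is a union of blocks.

Select a maximal subfamily of $Y_1,\dots,Y_m$ such that $y\not\sim y'$ whenever $y$ and $y'$ come from different members. Let $Q$ contain one node from every block of every selected cell. We call these nodes \emph{coordinates}. Different coordinates form generic pairs. Define the \emph{support} of a node as $\supp(x)=\{q\in Q:x\sim q\}$, and the support of a tuple as the union of the supports of its entries.

\begin{lemma}\label{lem:coord}
The following statements hold.
\begin{itemize}
\item[(i)] The number $|\supp(x)|$ is less than $\lambda$, and is determined by $\tp(p_2x)$.
\item[(ii)] For every $j$ and $z\in\bulk_j(u)$, there is a coordinate $q$ with $z\notin\bulk_j(uq)$.
\end{itemize}
\end{lemma}

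\begin{proof}
The bound in (i) is Corollary \ref{cor:star}. A selected cell $Y$ contributes to $|\supp(x)|$ the number of $y\in Y$ with $x\sim y$, divided by the block size. This is determined by $\tp(p_2x)$.

For (ii), use \eqref{eq:cover} to find $y\in Y_j$ with $z\notin\bulk_j(uy)$. There is a node $y'$ in a selected cell with $y\sim y'$. If $Y_j$ is selected, take $y'=y$; otherwise this follows from maximality and (T3). By \eqref{eq:trans}, the coordinate $q$ in the block of $y'$ satisfies $y\sim q$. Now \eqref{eq:closure} gives $\bulk_j(uq)=\bulk_j(uqy)\subseteq\bulk_j(uy)$.
\end{proof}

\subsection{Naming the coordinates}

Number the coordinates of each selected cell $Y_j$ arbitrarily, and give them the names $(j,1),(j,2),\dots$. For a set $J$ of names, let $q_J$ be the tuple of the corresponding coordinates in lexicographic order. For a tuple $x$ of at most three nodes of $X$, define
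\[ \operatorname{color}(x)=\big(J,\ \tp(p_2q_Jx)\big),\qquad\text{where }J\text{ is the set of names of }\supp(x). \]
The support of each entry can be read from the color. So the color of a tuple determines the colors of its subtuples and reorderings.

\begin{lemma}\label{lem:predict}
For any set $J'$ of at most $3\lambda$ names, $\tp(p_2q_{J'}x)$ can be computed from $J'$, $\operatorname{color}(x)$ and the type system.
\end{lemma}

\begin{proof}
Start from $q_Jx$, and append the coordinates named in $J'\setminus J$ one at a time. Each of them is generic over every single entry of the current tuple, which has length at most $6\lambda+3\le K$. By Theorem \ref{th:trivial}, it is generic over the whole tuple. So the new type is the unique extension that is realized by more than half of the cell of this coordinate. In the end, we apply (T2).
\end{proof}

With an empty $x$, the lemma shows that $J$ determines $\tp(p_2q_J)$. Call a pair $(J,\tau)$ \emph{admissible} if $\tau$ is a type of tuples $p_2q_Jx$ that extends $\tp(p_2q_J)$, and if according to $\tau$:
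\begin{itemize}
\item all entries of $x$ lie in $X$;
\item every entry of $q_J$ is $\sim$-related to an entry of $x$;
\item every entry of $x$ is $\sim$-related to as many entries of $q_J$ as Lemma \ref{lem:coord}(i) prescribes for its support.
\end{itemize}
Admissibility can be checked in the type system, and every color is admissible. Conversely, the last condition excludes support outside $J$. Hence for an admissible pair,
\begin{equation}\label{eq:color}
\operatorname{color}(x)=(J,\tau)\iff\tp(p_2q_Jx)=\tau,
\end{equation}
and by (T3), every admissible pair occurs as a color.

We can now verify the theorem. By \eqref{eq:color} and (T3), the number of $z$ with $\operatorname{color}(xyz)=(J',\tau')$ is determined by $\tp(p_2q_{J'}xy)$. By Lemma \ref{lem:predict}, it is therefore determined by $\operatorname{color}(xy)$. So the colors of pairs form a coherent configuration, whose parameters can be computed from the type system. Its fibers are the color classes of single nodes. Property (a) holds because $p_2$ extends $p$.

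For (b), Lemma \ref{lem:predict} shows that the fiber of $x$ lies in the cell of $x$ over $p_2$, and also in its cell over $p_2q$ for every coordinate $q$. If $x$ lies in no $\bulk_j(u)$, then the first of these has at most $|X|/K$ nodes. Otherwise, Lemma \ref{lem:coord}(ii) gives a $q$ for which the second has at most $|X|/K$ nodes.

For (c), let $J_i$ be the set of names in the color of $X_i$, and take $p_{ij}=p_2q_{J_i\cup J_j}$. This has length at most $|p|+K^{11}+K^8+2\lambda\le|p|+2K^{11}$. By \eqref{eq:color}, both $X_i$ and $X_j$ are unions of cells over $p_{ij}$. The supports of $x,y\in X_i\cup X_j$ consist of entries of $p_{ij}$, so $\tp(p_{ij}xy)$ determines their color.

For (d), note that every condition tested in the construction of $p_1$, $u$ and the $Y_j$ is a property of types. We fix an ordering of the types, and always make the first possible choice; by (T3), a tuple of the chosen type exists. The number of blocks in each $Y_j$ is also given by the type system, and hence so is the set of names. All the data in (d) were computed from these. \qed

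\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $K=\lfloor k^{1/12}\rfloor$, so that $K\ge32\lambda^7$. Fix an equivalence class. We describe an arbitrary graph of the class to a decoder who knows the type system. Whenever the decoder makes a choice, it follows a fixed rule based on what it knows, so the encoder can anticipate the choice. We place no restriction on computation. For a matrix $T$, we write $T[X]$ for its submatrix on $X\times X$, and $e_x$ denotes a standard basis vector of $\mathbb C^V$.

\subsection{Tasks}

A \emph{task} consists of
\begin{itemize}
\item a tuple $p$, and a union $X$ of cells over $p$;
\item an orthogonal projection $P\ne0$ of $\mathbb C^V$, whose range is spanned by $\{Pe_x:x\in X\}$;
\item a matrix $T$ with $T=PTP$,
\end{itemize}
such that for $x,y\in X$, the entries $P_{xy}$ and $T_{xy}$ are functions of $\tp(pxy)$.

At the start of the task, the decoder knows $\tp(p)$, the types that make up $X$, the two functions, and the matrix $P$. It need not know which nodes belong to $p$ or to $X$. The goal is to let it determine the matrix $T$. The \emph{dimension} of the task is $\rho=\operatorname{rank}P$.

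Describing the graph is the task with an empty $p$, with $X=V$ and $P=I$, and with the adjacency matrix as $T$.

\begin{lemma}\label{lem:leaf}
If $|X|\le K$ and $|p|+K\le k$, then the task can be solved with $2\lambda\rho$ bits.
\end{lemma}

\begin{proof}
The encoder sends a tuple $b$ of $\rho$ nodes of $X$ whose vectors $Pe_x$ form a basis of the range of $P$. It then sends $\tp(pb)$, which is one of at most $n^\rho$ extensions of $\tp(p)$. The decoder now knows $(Pe_x)^*\,T\,(Pe_y)=T_{xy}$ for all pairs of basis vectors, and this determines $T$.
\end{proof}

\subsection{The recursion}

\begin{lemma}\label{lem:rec}
If $|X|>K$ and $|p|+3K^{11}\le k$, then $2\lambda\rho$ bits reduce the task to a sequence of tasks of total dimension at most $3\rho$. Each of these has a tuple of length at most $|p|+2K^{11}$ and a set of at most $2|X|/K$ nodes.
\end{lemma}

\begin{proof}
Apply Theorem \ref{th:cut}, and let $\mathcal A$ be the algebra of the resulting configuration. Define
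\[ \mathcal B=\{R:\ R=PRP\text{ and }R[X]\in\mathcal A\}. \]
By (a), we have $P,T\in\mathcal B$.

\emph{Step 1: the decoder can compute in $\mathcal B$.} Let $\Phi$ be the matrix with columns $Pe_x$ for $x\in X$, and let $\Gamma=\Phi^*\Phi=P[X]$. The pseudoinverse $\Gamma^+$ is a polynomial in $\Gamma$, so it lies in $\mathcal A$. By the spanning assumption, $\Phi\Gamma^+\Phi^*=P$. For $R=PRP$ and $R'=PR'P$, it follows that
\[ R[X]=\Phi^*R\Phi,\qquad R=\Phi\Gamma^+R[X]\,\Gamma^+\Phi^*,\qquad (RR')[X]=R[X]\,\Gamma^+R'[X]. \]
Hence $\mathcal B$ is a $*$-algebra with identity $P$, and $R\mapsto R[X]$ is a linear bijection from $\mathcal B$ onto $\Gamma\mathcal A\Gamma$.

The \emph{label} of $R\in\mathcal B$ is the function on colors given by $R[X]$. By (d) and the formulas above, the decoder knows the set of all labels, and can add, multiply and take adjoints on the level of labels. It also knows the labels of $P$ and $T$. It is therefore enough to reveal the matrices behind a set of labels that generates $\mathcal B$ as a $*$-algebra. The decoder can then write $T$ as a polynomial in the generators and their adjoints, and evaluate this polynomial.

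\emph{Step 2: splitting the space.} Let $F_i$ be the span of $\{Pe_x:x\in X_1\cup\dots\cup X_i\}$, with $F_0=0$. Let $E_i$ be the orthogonal projection onto $F_i\cap F_{i-1}^\perp$, so that $P=E_1+\dots+E_t$. Note that
\begin{equation}\label{eq:tri}
\{E_ie_x:x\in X_i\}\text{ spans the range of }E_i,\quad\text{and }E_je_x=0\text{ for }x\in X_i,\ j>i.
\end{equation}
If $D_i\in\mathcal A$ is the diagonal indicator matrix of $X_1\cup\dots\cup X_i$, then $F_i$ is the range of $\Phi D_i\Phi^*\in\mathcal B$. The projection onto this range is a polynomial in $\Phi D_i\Phi^*$, which can be found from the label $\Gamma D_i\Gamma$. So $E_i\in\mathcal B$, and its label is known.

For each $i$, the encoder picks nodes $x\in X_i$ whose vectors $Pe_x$ extend a basis of $F_{i-1}$ to a basis of $F_i$. It sends the resulting $\rho$ pairs $(i,x)$, using $2\lambda\rho$ bits. The decoder now knows the matrices $E_i$.

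\emph{Step 3: the diagonal blocks.} Every $*$-algebra of complex matrices is isomorphic to a direct sum of full matrix algebras, and is therefore generated by a single element. For instance, take $D+\sqrt{-1}\,S$, where $D$ is real and diagonal with distinct nonzero entries, and $S$ is the adjacency matrix of a path in each summand.

For each $i$ with $E_i\ne0$, the decoder chooses the label of a generator $T_i$ of $E_i\mathcal BE_i$. By (c), (d) and \eqref{eq:tri}, the data $(p_{ii},X_i,E_i,T_i)$ form a task. These tasks have total dimension $\rho$. Once they are solved, the decoder knows the matrix of every element of every $E_i\mathcal BE_i$.

\emph{Step 4: the links between blocks.} Consider a simple summand $\mathcal S$ of $\mathcal B$, and let $i_1<\dots<i_h$ be the indices with $E_i\mathcal SE_i\ne0$. For each of them, the decoder chooses a minimal projection $f_i$ of $E_i\mathcal SE_i$. It knows the matrix $f_i$ from Step 3. For each pair of consecutive indices $i<j$ in the list, it chooses the label of a nonzero element $W\in f_i\mathcal Sf_j$, which we call a \emph{link}.

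We claim that $(p_{ij},\,X_i\cup X_j,\,f_i+f_j,\,W)$ is a task. Given (c) and (d), only the spanning condition needs a check. By \eqref{eq:tri}, the vectors $(f_i+f_j)e_x$ with $x\in X_i$ span the range of $f_i$. Modulo this range, those with $x\in X_j$ span the range of $f_j$.

The chosen projections are pairwise orthogonal, over all summands and indices, and each is used in at most two links. So these tasks have total dimension at most $2\rho$.

It remains to see that the diagonal blocks and the links generate $\mathcal B$. Identify $\mathcal S$ with a full matrix algebra. The $E_i$ divide it into blocks, and each $f_i$ becomes a projection of rank one. Products of consecutive links and their adjoints then give a nonzero element in every off-diagonal block of $\mathcal S$. Multiplying such an element by the diagonal blocks on both sides spans its entire block.
\end{proof}

We apply Lemmas \ref{lem:leaf} and \ref{lem:rec} recursively, starting from the task of describing the graph. A task at depth $i$ has $1\le|X|\le n(2/K)^i$, so the depth is at most
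\[ L=\frac{\log n}{\log(K/2)}\le\lambda. \]
Hence every task satisfies $|p|+3K^{11}\le(2\lambda+3)K^{11}\le k$, as the lemmas require.

The tasks at depth $i$ have total dimension at most $3^in$. Therefore, the description has at most
\[ 2\lambda n\sum_{0\le i\le L}3^i\ \le\ 3\lambda\,n^{1+\log3/\log(K/2)}\ \le\ 3\lambda\,n^{1+20/\log k} \]
bits, where the last step uses $12\log3<20$ and that $k$ is large. The decoder always knows how many bits to read next, so we can pad all descriptions to the same length. Different graphs of the class have different descriptions, which proves the theorem. \qed

\section{Proofs for Section \ref{sec:compare}}\label{app:compare}

A \emph{$2$-lift} of a graph $B$ replaces every node by two copies, and every edge by one of the two perfect matchings between the corresponding pairs. If $B$ has $m$ edges, then it has $2^m$ labeled $2$-lifts. If every node of a lift has the same features as the corresponding node of $B$, then by induction it also has the same embedding after every message passing layer.

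An isomorphism class contains at most $n!=2^{O(n\log n)}$ labeled graphs, which is negligible in the next two lower bounds. We pad graphs with isolated nodes where necessary.

\begin{proof}[Proof of Theorem \ref{th:S}]
Consider the $2^{(1/8-o(1))n^2}$ lifts of the clique on $\lfloor n/2\rfloor$ nodes. Exchanging the two copies of every node is an automorphism of each lift, so both copies always receive the same subgraph counts. A node has at most $k2^{k^2/2}\le k\sqrt n$ features, each of which is at most $n^k$. Hence the features of all nodes can be written down with $o(n^2)$ bits. By the pigeonhole principle, $2^{(1/8-o(1))n^2}$ lifts agree on all features, and these are equivalent for $S_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:N}]
For the upper bound, we describe a graph to a decoder who knows the isomorphism classes of its induced $r$-hop neighborhoods. We use the ball growing technique of \cite{awerbuch}. Let $U$ be the set of nodes that are not yet processed, pick $v\in U$, and let $B_i$ be the ball of radius $i$ around $v$ in the subgraph induced by $U$. Since $|B_r|\le n$, some $0\le i<r$ satisfies $|B_{i+1}|\le n^{1/r}|B_i|$.

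We send the index of the class of the neighborhood of $v$, and the sets $B_i$ and $B_{i+1}$. We also send the positions of the nodes of $B_{i+1}$ in a fixed representative of this class. This takes $O(|B_{i+1}|\log n)$ bits, and reveals all edges between $B_i$ and $U$. We then remove $B_i$ from $U$ and repeat. In total, we use $O(n^{1+1/r}\log n)$ bits.

For the lower bound, let $B$ have $\lfloor n/2\rfloor$ nodes and girth at least $2r+2$. Its induced $r$-hop neighborhoods are trees, so every $2$-lift has the same rooted neighborhoods as $B$. Hence all lifts are equivalent for $N_r$. They are also equivalent for $M_k$ with depth $r$, where an embedding only depends on the rooted $r$-hop neighborhood.

By \cite{LUW}, there is such a graph $B$ with $\Omega(n^{1+2/(3r)})$ edges. For $r=1,2,3,5$, we obtain $\Omega(n^{1+1/r})$ edges from complete bipartite graphs, from incidence graphs of projective planes, and from the graphs of girth $8$ and $12$ in \cite{benson}, respectively.
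\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By \cite{CFI}, there are non-isomorphic, $k$-WL-equivalent graphs $F_0$ and $F_1$ on $O(k)$ nodes. For $t=\Omega(n/k)$ and $b\in\{0,1\}^t$, take a path $v_1,\dots,v_t$, and join each $v_i$ to all nodes of its own copy of $F_{b_i}$.

All these graphs are $k$-WL-equivalent: in the bijective pebble game with $k+1$ pebbles \cite{hella}, Duplicator fixes the path and plays a winning strategy in each copy separately. The cut nodes are exactly the $v_i$, so the isomorphism class determines $b$ up to reversal. Hence the ambiguity is at least $t-1$. The second claim follows by combining this with Theorem \ref{th:main}.
\end{proof}

\end{document}
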